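\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Q}{\mathbb{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Comment}
\newtheorem{condition}{Condition}

\begin{document}

\title{Simultaneous Asymptotic Linearity of Confounder Scores:\\
Sharp Limits on the Number of Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $p$ confounder importance scores from $n$ observations, where $p$ may be exponentially large. Haris and Platt gave an asymptotically linear expansion for one score at a time, assuming a Donsker condition and $n^{-1/4}$ rates for two regression functions. A ranking, however, uses all the scores together. We determine the minimax rate of the largest of the $p$ remainders, throughout the range in which it can be smaller than the linear terms. For covariates of dimension $d$ and regression functions of H\"older smoothness $\alpha\le\beta$, all $p$ remainders can be made $o_p(n^{-1/2})$ if and only if $\log(ep)=o(n^{\kappa})$, where
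\[
\kappa=\min\Big\{\frac12,\ 1-\frac{d}{2(\alpha+\beta)},\ \frac{2\alpha}{2\alpha+d}\Big\}.
\]
The optimal rate is attained by a sequence of weighted least squares fits. Its finite-sample guarantee holds for every basis and every covariate distribution. When $p$ is at least a positive power of $\log n$, the estimator adapts to unknown smoothness with no loss of rate.
\end{abstract}

\section{Introduction}

Observational studies of an exposure and an outcome must adjust for confounding, and modern databases supply far more candidate confounders than an investigator can examine. A common remedy is to give each candidate a score and retain those with the largest scores~\citep{schneeweiss2009}. \citet{haris2021} extended the score of \citet{bross1966} to general variables and groups of variables. Their main theorem concerns a single score. It states that the estimation error is an average of the efficient influence curve (EIC), up to a remainder that is $o_p(n^{-1/2})$. The theorem assumes a Donsker condition, and that the outcome model and propensity score are both estimated with uniform error $o_p(n^{-1/4})$.

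For a single score much more is known, because the problem is equivalent to estimating an expected conditional covariance. Suppose that the two regression functions have H\"older smoothness $\alpha$ and $\beta$ in dimension $d$. The rate condition above then requires $\min(\alpha,\beta)>d/2$~\citep{stone1982}, whereas the boundary for root-$n$ estimation is $\alpha+\beta=d/2$~\citep{robins2009}. Above this boundary, efficient estimators can be built from higher-order influence functions~\citep{liu2017,liu2026} or by double cross-fitting~\citep{newey2018,mcclean2024}.

Less is known about many scores. A ranking can be spoiled by one large remainder among thousands, so the relevant quantity is the maximum remainder. \citet{belloni2018} and \citet{quintas2022} give conditions under which first-order debiased estimators admit simultaneous expansions. Their conditions are sufficient, and do not tell us how many scores the best procedure can handle.

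In this paper, we answer that question. We prove a finite-sample expansion for all $p$ scores with no assumption on the distribution of the covariates, and a matching lower bound for all estimators. Together they give necessary and sufficient growth conditions on $p$. To our knowledge, these are the first such conditions for this problem. The results also cover functions so rough that no single score is estimable at the root-$n$ rate. For sufficiently large $p$, the vector of scores can then still be estimated at the maximum-norm rate available when the regression functions are known.

\section{A Simultaneous Expansion for Confounder Scores}

\subsection{Motivation}

We observe $n\ge2$ independent copies of $(O,E,C_1,\ldots,C_p)\sim P$, where $O\in\mathbb R$ is the outcome and $E\in\{0,1\}$ is the exposure. Each $C_j$ is a variable or group of variables, with values in any measurable space. Write $\tau_j(c)=\expec(O\mid C_j=c)$ and $\pi_j(c)=\expec(E\mid C_j=c)$, and let $\mu_O$ and $\mu_E$ be the means of $O$ and $E$. The difference and ratio scores of \citet{haris2021} are
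\begin{equation}\label{eqn:scores}
\phi_j=\frac{\theta_j-\mu_O\mu_E}{\mu_E(1-\mu_E)},\qquad
\psi_j=\frac{\theta_j(1-\mu_E)}{\mu_E(\mu_O-\theta_j)},\qquad
\text{where }\ \theta_j=\expec\{E\,\tau_j(C_j)\}.
\end{equation}
The EIC of $\theta_j$ is $D_j=O\pi_j(C_j)+\tau_j(C_j)\{E-\pi_j(C_j)\}-\theta_j$. With $P_n$ denoting the sample average, the \emph{remainder} of an estimator $\wh\theta_j$ is
\begin{equation}\label{eqn:rem}
R_j(\wh\theta_j)=\wh\theta_j-\theta_j-P_nD_j=\wh\theta_j-T_j,\qquad
T_j=P_n(OE)-P_n\big[\{O-\tau_j(C_j)\}\{E-\pi_j(C_j)\}\big].
\end{equation}
Here $T_j$ is the one-step estimator of an oracle who knows $\tau_j$ and $\pi_j$. Theorem~1 of \citet{haris2021} asserts that $R_j=o_p(n^{-1/2})$ for fixed $j$. We study $\max_{j\le p}|R_j|$ as a function of $n$ and
\[
L=\log(ep).
\]
There are two natural benchmarks. Each linear term $P_nD_j$ is of order $n^{-1/2}$, and the largest of them is of order up to $\sqrt{L/n}$.

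\subsection{More on Earlier Remainder Bounds}

The closest result is that of \citet{newey2018}. For $p=1$, their doubly cross-fit estimator with $k$ regression splines has a remainder of order
\begin{equation}\label{eqn:NR}
k^{-(\alpha+\beta)/d}+n^{-1/2}\big(k^{-\alpha/d}+k^{-\beta/d}\big)+\sqrt k/n,
\end{equation}
under regularity conditions on the covariate distribution. They describe this as the fastest known rate. Since \eqref{eqn:NR} is a bound in probability, it does not control a maximum over exponentially many scores. \citet{liu2026} allow general bases for a single functional, under an eigenvalue condition on the Gram matrix and a sup-norm stability condition on the projection. Design conditions of this kind are hard to justify for every variable in a large database.

Our upper bound extends \eqref{eqn:NR} to an exponential inequality that needs none of these design conditions. Our lower bound shows that the resulting dependence on $p$ is exact. Its special case $p=1$ also shows that \eqref{eqn:NR}, minimized over $k$, cannot be improved.

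\section{The Estimation Framework}

For each $j$, fix nested linear spaces $\mathcal V_{j,0}\subset\mathcal V_{j,1}\subset\cdots$ of measurable functions of $C_j$, with $\dim\mathcal V_{j,l}\le2^l$. They are otherwise arbitrary. Let $\mathbb V_{j,l}\subset\mathbb R^n$ consist of their evaluations at $C_{j1},\ldots,C_{jn}$. Let $\bs O,\bs E\in\mathbb R^n$ be the outcomes and exposures, and put $\bar J=\lfloor\log_2n\rfloor$.

\subsection{Naive Series Estimation}

If both regressions are fitted by least squares on a space of dimension $k$, with hat matrix $H$, the one-step estimator is $n^{-1}\{\bs O^\top\bs E-\bs O^\top(I-H)\bs E\}$. The matrix $I-H$ annihilates the fitted space, as it should. Its diagonal entries, however, are $1-H_{ii}$, whereas \eqref{eqn:rem} gives every product of errors weight one. This causes a bias of order $k/n$. We shall correct the diagonal while still annihilating the fitted space.

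\subsection{Balanced Estimation}

An exact correction can be impossible, for instance at an observation with leverage one. The next lemma shows that all but $k$ units of any prescribed diagonal can be realized (proof in Web Appendix A). We write $W^\circ$ for the matrix $W$ with its diagonal set to zero.

\begin{lemma}\label{lemma:balance}
Let $\mathbb V\subset\mathbb R^n$ be a subspace of dimension at most $k$, and let $w\in[0,1]^n$. There is a symmetric matrix $W=W(\mathbb V,w)$ such that
\begin{enumerate}
\item[(i)] $0\preceq W\preceq2\diag(w)$, and $Wv=0$ for all $v\in\mathbb V$;
\item[(ii)] the unused weights $w_i'=w_i-W_{ii}$ satisfy $0\le w_i'\le w_i$ and $\sum_iw_i'\le k$;
\item[(iii)] $\|W^\circ\|_F\le2\sqrt k$ and $\|W^\circ\|_{\rm op}\le2$.
\end{enumerate}
\end{lemma}

The matrix is found by concave maximization. Delete the coordinates with $w_i=0$, whose rows and columns in $W$ will be zero. If the restriction of $\mathbb V$ fills the remaining space, take $W=0$. Otherwise, let the columns of $N$ be a basis of its orthogonal complement, and set
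\begin{equation}\label{eqn:program}
W=N\{N^\top\diag(s)N\}^{-1}N^\top,\qquad
s\in\underset{1/(2w_i)\le s_i\le1/w_i}{\operatorname{argmax}}\Big[\log\det\{N^\top\diag(s)N\}-\sum_iw_is_i\Big].
\end{equation}
Our estimator passes the unused weight to a smaller space, and repeats. For a starting level $J\in\{0,\ldots,\bar J\}$, the algorithm is as follows.
\begin{enumerate}
\item Set $w^{(J)}=(1,\ldots,1)$.
\item For $l=J,J-1,\ldots,0$, compute $W_l=W(\mathbb V_{j,l},w^{(l)})$ and set $w_i^{(l-1)}=w_i^{(l)}-(W_l)_{ii}$.
\item Return
\[
\wh\theta_j(J)=\frac1n\Big(\bs O^\top\bs E-\sum_{l=0}^J\bs O^\top W_l\bs E\Big).
\]
\end{enumerate}

The level can be selected by the method of \citet{lepski1990}. Define
\[
A_J(t)=\frac{\sqrt{2^Jt}+t}{n},\qquad \Lambda=\log\{ep(\bar J+1)\},
\]
and let $K_0$ be the universal constant in Theorem~\ref{thm:one} below. Let $\wh J_j$ be the smallest $J$ such that
\[
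|\wh\theta_j(J)-\wh\theta_j(J')|\le4K_0A_{J'}(2\Lambda)\quad\text{whenever }J<J'\le\bar J.
\]
The adaptive estimator is $\wh\theta_j^{ad}=\wh\theta_j(\wh J_j)$.

\begin{note}
The term $\bs O^\top W_l\bs E$ is the weighted sum of products of residuals from two least squares fits with weights $1/s_i$. If $J=0$ and $\mathcal V_{j,0}$ consists of the constants, these weights equal $n/(n-1)$, the familiar correction for a sample covariance.
\end{note}

\begin{note}
Correcting the diagonal of a quadratic form goes back to \citet{rao1970}; see also \citet{cattaneo2018} and \citet{kline2020}, who work under restrictions on leverage. Choosing weights through a determinant, and controlling leverage by reweighting, are ideas found in \citet{lewis1978} and \citet{cohen2015}, respectively. Here the box constraint in \eqref{eqn:program} and the transfer of unused weight remove the need for a leverage restriction.
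\end{note}

\subsection{Simultaneous Asymptotic Linearity of Estimators}

Our first result needs only a tail condition on the outcome.

\begin{condition}\label{cond:tail}
For every $j$, $\expec\{\exp(O^2)\mid C_j\}\le e$ almost surely.
\end{condition}

This holds for binary outcomes. After division by a known constant, it also covers sub-Gaussian errors around bounded regression functions. By Jensen's inequality it implies $|\tau_j|\le1$. Let $\|\cdot\|_\infty$ be the essential supremum under the law of $C_j$, and define
\begin{gather*}
\omega^\tau_{j,l}=\inf_{v\in\mathcal V_{j,l}}\|\tau_j-v\|_\infty,\qquad
\omega^\pi_{j,l}=\inf_{v\in\mathcal V_{j,l}}\|\pi_j-v\|_\infty,\\
B_{j,J}(t)=\omega^\tau_{j,J}\,\omega^\pi_{j,J}+\sqrt{\frac tn}\,\big(\omega^\tau_{j,J}+\omega^\pi_{j,J}\big)+\frac1n\sum_{l=0}^{\bar J}2^l\omega^\tau_{j,l}\,\omega^\pi_{j,l}.
\end{gather*}
The approximation errors are at most one, and $B_{j,J}(t)$ is nonincreasing in $J$.

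\begin{theorem}\label{thm:one}
There is a universal constant $K_0$ such that, under Condition~\ref{cond:tail}, for all $j\le p$, $J\le\bar J$ and $t\ge1$,
\begin{equation}\label{eqn:fixed}
P\Big[\,|R_j\{\wh\theta_j(J)\}|>K_0\{A_J(t)+B_{j,J}(t)\}\Big]\le e^{-t}.
\end{equation}
Moreover, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eqn:oracle}
|R_j(\wh\theta_j^{ad})|\le9K_0\min_{J\le\bar J}\{A_J(2\Lambda)+B_{j,J}(2\Lambda)\}\qquad\text{for all }j\le p.
\end{equation}
\end{theorem}

To show that this is sharp, we turn to smoothness classes. Fix $M\ge1$. Let $\mathcal H(\alpha)$ contain the functions on $[0,1]^d$ whose partial derivatives of orders $0,\ldots,\lceil\alpha\rceil-1$ are bounded by $M$, and whose derivatives of the last order are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$.

\begin{condition}\label{cond:holder}
For every $j$, $C_j\in[0,1]^d$, $\tau_j\in\mathcal H(\alpha)$ and $\pi_j\in\mathcal H(\beta)$, where $\alpha,\beta>0$.
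\end{condition}

Let $\mathcal M_p$ be the set of all laws satisfying Conditions~\ref{cond:tail} and~\ref{cond:holder}. The covariates may be discrete, continuous or singular, and may depend on each other in any way. In this model we use piecewise polynomials of a fixed degree $q_0\ge\max(\alpha,\beta)-1$. The space $\mathcal V_{j,l}$ uses the finest regular dyadic partition for which its dimension is at most $2^l$, and consists of the constants if there is no such partition. Define
\[
a=\frac{\min(\alpha,\beta)}d,\qquad\gamma=\frac{\alpha+\beta}d,\qquad
r_n(t)=\frac tn+\Big(\frac{\sqrt t}{n}\Big)^{\frac{2\gamma}{2\gamma+1}}+\sqrt{\frac tn}\;n^{-\frac a{2a+1}}.
\]

\begin{theorem}\label{thm:two}
There are constants $K,c>0$, depending only on $(\alpha,\beta,d,M,q_0)$, such that the following hold whenever $L\le n$.
\begin{enumerate}
\item[(a)] For a suitable deterministic level $J$ and all $x\ge1$,
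\[
\sup_{P\in\mathcal M_p}P\Big[\max_{j\le p}|R_j\{\wh\theta_j(J)\}|>Kx\{r_n(L)+n^{-\gamma}\}\Big]\le e^{-x}.
\]
\item[(b)] The adaptive estimator satisfies
\[
\sup_{P\in\mathcal M_p}P\Big[\max_{j\le p}|R_j(\wh\theta^{ad}_j)|>K\{r_n(\Lambda)+n^{-\gamma}\}\Big]\le e^{-\Lambda}.
\]
\item[(c)] For any estimators $\wh\theta_1,\ldots,\wh\theta_p$, each of which may use all the data,
\[
\sup_{P\in\mathcal M_p}P\Big\{\max_{j\le p}|R_j(\wh\theta_j)|\ge c\,r_n(L)\Big\}\ge c.
\]
This remains true if $O$ is binary and every $C_j$ is known to be uniform.
\end{enumerate}
In particular, if $n^{1-2\gamma}\le L\le n$, then $n^{-\gamma}\le r_n(L)$ and
\begin{equation}\label{eqn:minimax}
\inf_{\wh\theta}\sup_{P\in\mathcal M_p}\expec_P\max_{j\le p}|R_j(\wh\theta_j)|\ \asymp\ r_n(L).
\end{equation}
\end{theorem}

The restriction $L\ge n^{1-2\gamma}$ is automatic when $\gamma\ge1/2$. When it fails, $r_n(L)>\sqrt{L/n}$, so by (c) no remainder can be of smaller order than the linear terms. Also, $\Lambda\asymp L$ as soon as $p$ exceeds a fixed positive power of $\log n$. Adaptation then costs only a constant factor.

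In the corollaries, $p=p_n$ and $L\le n$. Stochastic orders in the first two are uniform over the stated model.

\begin{corollary}\label{cor:threshold}
In the model $\mathcal M_p$:
\begin{enumerate}
\item[(a)] Estimators with $\max_j|R_j|=o_p(n^{-1/2})$ exist if and only if
\[
L=o(n^\kappa),\qquad \kappa=\min\Big\{\frac12,\ 1-\frac1{2\gamma},\ \frac{2a}{2a+1}\Big\}.
\]
\item[(b)] Estimators with $\max_j|R_j|=o_p(\sqrt{L/n})$ exist if and only if $L=o(n)$ and $n^{1-2\gamma}=o(L)$.
\item[(c)] Estimators with $\max_j|\wh\theta_j-\theta_j|=O_p(\sqrt{L/n})$ exist if and only if $n^{1-2\gamma}/L$ is bounded.
\end{enumerate}
\end{corollary}

Each of the three constraints in (a) can be the only binding one. For $d=1$, the pairs $(\alpha,\beta)=(1,1)$, $(1/3,1/3)$ and $(1/4,2)$ give $\kappa=1/2$, $1/4$ and $1/3$, respectively. Parts (b) and (c) show that a large $p$ can also help. For any $\gamma>0$, there is a range of $p$ in which not knowing the regression functions has a negligible effect on the scale $\sqrt{L/n}$.

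We next return to the scores. Let $\wh\phi_j$ and $\wh\psi_j$ be obtained by substituting the estimator of Theorem~\ref{thm:two}(a) and the two sample means in \eqref{eqn:scores}. Their EICs, $D_{\phi_j}$ and $D_{\psi_j}$, are the gradients of \eqref{eqn:scores} with respect to $(\theta_j,\mu_O,\mu_E)$, applied to $(D_j,O-\mu_O,E-\mu_E)$.\footnote{The coefficients of $E-\mu_E$ are $-\theta_j/\mu_E^2-(\mu_O-\theta_j)/(1-\mu_E)^2$ and $-\psi_j/\{\mu_E(1-\mu_E)\}$. These differ from the coefficients printed in Corollary~1 of \citet{haris2021}.}

\begin{corollary}\label{cor:scores}
Let $n^{1-2\gamma}\le L=o(n)$, and restrict $\mathcal M_p$ by $\eta\le\mu_E\le1-\eta$ for a fixed $\eta\in(0,1/2)$. Then
\[
\max_{j\le p}|\wh\phi_j-\phi_j-P_nD_{\phi_j}|=O_p\{r_n(L)\},
\]
and no estimator of the difference scores achieves $o_p\{r_n(L)\}$. The upper bound also holds for the ratio scores if $\min_j|\mu_O-\theta_j|\ge\eta$.
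\end{corollary}

Finally, because Theorem~\ref{thm:one} allows any basis, machine learning fits can be used as basis functions. Split the sample into halves, and train fits $\tilde\tau_j,\tilde\pi_j$ on one half. On the other half, compute the adaptive estimator with the spaces
\[
\mathcal V'_{j,0}=\mathcal V'_{j,1}=\mathcal V_{j,0},\qquad
\mathcal V'_{j,l}=\mathcal V_{j,l-1}+\operatorname{span}(\tilde\tau_j,\tilde\pi_j)\quad(l\ge2).
\]
Exchange the halves, as in \citet{chernozhukov2018}, and let $\wh\theta_j^{cf}$ be the average of the two results weighted by sample size.

\begin{corollary}\label{cor:ml}
Assume Condition~\ref{cond:tail}. If $\max_j\|\tilde\tau_j-\tau_j\|_\infty=O_p(e_1)$ and $\max_j\|\tilde\pi_j-\pi_j\|_\infty=O_p(e_2)$ for both halves, then
\[
\max_{j\le p}|R_j(\wh\theta_j^{cf})|=O_p\big\{e_1e_2+\sqrt{\Lambda/n}\,(e_1+e_2)+\Lambda/n\big\}.
\]
Under Condition~\ref{cond:holder}, with piecewise polynomial spaces, the same maximum is $O_p\{r_n(\Lambda)+n^{-\gamma}\}$ whatever the quality of the fits.
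\end{corollary}

Thus the $o_p(n^{-1/4})$ condition of \citet{haris2021}, imposed uniformly in $j$, gives remainders $o_p(n^{-1/2})$ for all scores whenever $L=o(\sqrt n)$. No Donsker condition is needed, and the same estimator keeps the H\"older guarantee if the fits are poor.

\section{Conclusion}

We have found the optimal rate at which $p$ confounder scores can be linearized simultaneously, and hence the exact growth conditions on $p$. The rate is attained by reweighted least squares, for arbitrary covariate distributions.

Several questions remain. Our upper and lower bounds do not match when $L$ is much smaller than $n^{1-2\gamma}$, although the lower bound already excludes asymptotic linearity there. Condition~\ref{cond:tail} is a tail assumption that \citet{haris2021} do not make, and heavier tails may change the thresholds. For practical use, the constant $K_0$ would need calibration; we report no numerical experiments. Lastly, the EIC of $\phi_j$ vanishes when both regression functions are constant, so Wald intervals for such covariates require a separate analysis.

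\appendix

\section{Web Appendix A}

This appendix proves Lemma~\ref{lemma:balance} and the upper bounds.

\subsection{Proof of Lemma~\ref{lemma:balance}}

After deleting coordinates, we may assume that every $w_i>0$. If $\mathbb V$ is the whole space, there are at most $k$ coordinates and $W=0$ has the required properties.

Otherwise, the objective in \eqref{eqn:program} is continuous on a compact box, so a maximizer $s$ exists. By strict concavity of $\log\det$, all maximizers give the same $W$. Put $\Sigma=\diag(s)$, and let $H$ be the orthogonal projection onto $\Sigma^{-1/2}\mathbb V$. The columns of $\Sigma^{1/2}N$ span the orthogonal complement of this space, so
\[
W=\Sigma^{-1/2}(I-H)\Sigma^{-1/2},\qquad W_{ii}=(1-H_{ii})/s_i.
\]
Since $\Sigma^{-1}\preceq2\diag(w)$, this proves (i).

The derivative of the objective with respect to $s_i$ is $W_{ii}-w_i$. If it were positive, optimality would force $s_i=1/w_i$. But then $W_{ii}=w_i(1-H_{ii})\le w_i$, a contradiction. Hence $0\le w_i'\le w_i$. If $w_i'>0$, the derivative is negative and so $s_i=1/(2w_i)$. In that case
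\[
w_i'=w_i(2H_{ii}-1)\le H_{ii}.
\]
Thus $\sum_iw_i'\le\operatorname{tr}H\le k$, which proves (ii).

The matrix $W^\circ$ is the off-diagonal part of $-\Sigma^{-1/2}H\Sigma^{-1/2}$, whose Frobenius norm is at most $2\sqrt k$. It is also the difference of two matrices lying between $0$ and $2I$. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:one}}

We use the Hoeffding and Hanson--Wright inequalities \citep[Theorems 2.6.3 and 6.2.1]{vershynin2018}. Let $Y$ have independent centered coordinates with $\expec\exp(Y_i^2/K_*^2)\le2$. Then, for a fixed vector $u$, a fixed matrix $G$ with zero diagonal, and $t\ge1$, each of the bounds
\begin{equation}\label{eqn:HW}
|u^\top Y|\le K\|u\|_2\sqrt t,\qquad |Y^\top GY|\le K\big(\|G\|_F\sqrt t+\|G\|_{\rm op}\,t\big)
\end{equation}
fails with probability at most $e^{-t}/10$, where $K$ depends only on $K_*$. In this subsection, $\lesssim$ hides universal constants.

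\medskip\noindent\emph{Decomposition.}
Fix $j$, drop it from the notation, and condition on $C_{j1},\ldots,C_{jn}$ only. The matrices $W_l$ are then fixed. Write $\bs O=\tau+\e$ and $\bs E=\pi+\xi$, where $\tau$ and $\pi$ are the vectors of regression values. The pairs $(\e_i,\xi_i)$ are independent and centered, and $|\xi_i|\le1$. Since $\e_i^2\le2O_i^2+2$, we have $\expec\exp(\e_i^2/2)\le e^2$. Therefore \eqref{eqn:HW} applies to $\e$, $\xi$ and $\e\pm\xi$ with a universal constant.

By construction, $\sum_{l=0}^J(W_l)_{ii}=1-w_i^{(-1)}$. Together with \eqref{eqn:rem}, this gives
\begin{equation}\label{eqn:decomp}
n\{T-\wh\theta(J)\}=\sum_{l=0}^J\Big(\underbrace{\tau^\top W_l\pi}_{I_l}+\underbrace{\e^\top W_l\pi+\tau^\top W_l\xi}_{II_l}+\underbrace{\e^\top W_l^\circ\xi}_{III_l}\Big)-\underbrace{\sum_iw_i^{(-1)}\e_i\xi_i}_{IV}.
\end{equation}
Put $n_J=n$ and $n_l=2^{l+1}$ for $-1\le l<J$. Lemma~\ref{lemma:balance}(ii) gives $\sum_iw_i^{(l)}\le n_l$. Also put $t_l=t+J-l$.

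\medskip\noindent\emph{Bounds at each level.}
Since $W_l$ annihilates $\mathbb V_l$ and $0\preceq W_l\preceq2\diag(w^{(l)})\preceq 2I$,
\[
\tau^\top W_l\tau\le2n_l(\omega_l^\tau)^2,\qquad \|W_l\tau\|_2^2\le2\tau^\top W_l\tau\le4n_l(\omega_l^\tau)^2,
\]
and likewise for $\pi$. By Cauchy--Schwarz, $|I_l|\le2n_l\omega_l^\tau\omega_l^\pi$. Next, we have the identity
\[
4\e^\top W_l^\circ\xi=(\e+\xi)^\top W_l^\circ(\e+\xi)-(\e-\xi)^\top W_l^\circ(\e-\xi).
\]
Four applications of \eqref{eqn:HW} therefore show that, except with probability $4e^{-t_l}/10$,
\begin{equation}\label{eqn:level}
|II_l|\lesssim\sqrt{n_lt_l}\,(\omega_l^\tau+\omega_l^\pi),\qquad |III_l|\lesssim\sqrt{2^lt_l}+t_l.
\end{equation}
As the weights lie in $[0,1]$, Jensen's inequality gives $\expec\exp(\sum_iw_i^{(l)}\e_i^2/2)\le e^{2n_l}$. By Markov's inequality, except with probability $e^{-t_l}/10$,
\begin{equation}\label{eqn:mass}
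\sum_iw_i^{(l)}\e_i^2\lesssim n_l+t_l.
\end{equation}
We use \eqref{eqn:level} for $0\le l\le J$ and \eqref{eqn:mass} for $-1\le l<J$. The total failure probability is at most $\frac12\sum_{l\le J}e^{-t_l}<e^{-t}$.

\medskip\noindent\emph{Summing the levels.}
For $0\le l<J$, apply Cauchy--Schwarz separately to $W_l$ and to its diagonal. With \eqref{eqn:mass}, this gives
\[
|III_l|\le3\Big(\sum_iw_i^{(l)}\e_i^2\Big)^{1/2}n_l^{1/2}\lesssim\sqrt{2^l(2^l+t_l)}.
\]
Use this bound when $t_l>2^l$, and \eqref{eqn:level} otherwise. In both cases, $|II_l|+|III_l|\lesssim\sqrt{2^lt_l}$. Similarly, $|IV|\lesssim\sqrt{t_{-1}}$. Moreover,
\[
\sum_{l=-1}^{J}\sqrt{2^lt_l}\le\sqrt{2^Jt}\sum_{m\ge0}\sqrt{2^{-m}(1+m)}\lesssim\sqrt{2^Jt}.
\]
Adding the terms $I_l$, and using \eqref{eqn:level} at $l=J$, we bound \eqref{eqn:decomp} by a universal multiple of $n\{A_J(t)+B_J(t)\}$. This bound does not depend on the covariate values, so \eqref{eqn:fixed} follows.

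\medskip\noindent\emph{Selection of the level.}
Take $t=2\Lambda$. The error bound in \eqref{eqn:fixed} holds for all $j$ and $J$ except with probability $p(\bar J+1)e^{-2\Lambda}\le e^{-\Lambda}$. Work on this event, fix $j$, and omit the argument $t$.

Let $J^*$ be the smallest $J$ with $B_J\le A_J$, or $\bar J$ if there is none. For $J^*<J'\le\bar J$, monotonicity gives $|\wh\theta(J^*)-\wh\theta(J')|\le4K_0A_{J'}$. Thus $\wh J\le J^*$, and
\[
|\wh\theta^{ad}-T|\le4K_0A_{J^*}+K_0(A_{J^*}+B_{J^*})\le6K_0\max(A_{J^*},B_{J^*}).
\]
If $J>J^*$, then $B_{J^*}\le A_{J^*}\le A_J$. If $J<J^*$, then $B_{J^*}\le B_J$ and
\[
A_{J^*}\le\sqrt2A_{J^*-1}\le\sqrt2B_{J^*-1}\le\sqrt2B_J.
\]
Hence $\max(A_{J^*},B_{J^*})\le\sqrt2\min_J(A_J+B_J)$. Since $6\sqrt2<9$, this proves \eqref{eqn:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:two}(a) and (b)}

From now on, constants may depend on $(\alpha,\beta,d,M,q_0)$. For $t\ge1$, define
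\[
k_1=(n^2/t)^{1/(2\gamma+1)},\qquad k_2=n^{1/(2a+1)}\in[1,n].
\]
Then $k_1^{-\gamma}=\sqrt{k_1t}/n$ and $\sqrt{t/n}\,k_2^{-a}=\sqrt{k_2t}/n$, so
\begin{equation}\label{eqn:rate}
r_n(t)=\frac{t+\sqrt{k_1t}+\sqrt{k_2t}}n.
\end{equation}
Taylor's theorem on each dyadic cube gives $\omega_{j,l}^\tau\lesssim2^{-l\alpha/d}$ and $\omega_{j,l}^\pi\lesssim2^{-l\beta/d}$. Choose $J$ with
\[
2^J\le\min\{n,\max(k_1,k_2)\}<2^{J+1}.
\]
Then $A_J(t)\le r_n(t)$, and the first two terms of $B_{j,J}(t)$ are $\lesssim k_1^{-\gamma}+n^{-\gamma}+\sqrt{t/n}\,k_2^{-a}$. For the last term, let $\gamma'=\min\{\gamma,2\gamma/(2\gamma+1)\}<1$. That term is
\[
\lesssim\frac1n\sum_{l\le\bar J}2^{l(1-\gamma')}\lesssim n^{-\gamma'}\le n^{-\gamma}+r_n(t).
\]
Consequently,
\begin{equation}\label{eqn:holder}
A_J(t)+B_{j,J}(t)\lesssim r_n(t)+n^{-\gamma}.
\end{equation}

For (a), choose $J$ using $t=L$, and apply \eqref{eqn:fixed} at $t=xL$. This increases $A_J+B_{j,J}$ by a factor of at most $x$, and the union bound costs $pe^{-xL}\le e^{-x}$. For (b), combine \eqref{eqn:oracle} and \eqref{eqn:holder} at $t=2\Lambda$.

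Finally, at $t=L$ the inequality $L\ge n^{1-2\gamma}$ is equivalent to $k_1\le n$. It therefore implies $n^{-\gamma}\le k_1^{-\gamma}\le r_n(L)$. Integrating the tail bound in (a) gives the upper half of \eqref{eqn:minimax}. \qed

\section{Web Appendix B}

This appendix proves Theorem~\ref{thm:two}(c), which gives the lower half of \eqref{eqn:minimax}, and then the corollaries.

\subsection{Proof of Theorem~\ref{thm:two}(c)}

We treat the three terms of \eqref{eqn:rate} separately, with $t=L$. The first two arise from one weak confounder hidden among $p$ candidates. The third arises because the oracle statistic depends on features of the rougher regression function that cannot be learned.

Randomly signed bumps are a standard device~\citep{birge1995}. Perturbing the rougher function under both hypotheses follows \citet{robins2009}. A related role of nuisance estimation in second-order risk appears in \citet{dalalyan2006}. Our argument must in addition handle a random target, and an outcome and exposure shared by all $p$ problems.

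\medskip\noindent\emph{The submodels.}
We use a binary outcome. Since \eqref{eqn:rem} is symmetric in outcome and exposure, we may assume $\alpha\le\beta$. Put $b=\beta/d$, so that $a\le b$ and $\gamma=a+b$.

Fix a smooth function $h$ with compact support in $(0,1)^d$, such that $|h|\le1$, $\int h=0$ and $\nu=\int h^2>0$. Let $k$ be the $d$th power of a positive integer; every interval $[x,2^dx]$ with $x\ge1$ contains such a number. Divide $[0,1]^d$ into $k$ equal cubes, and let $h_m$ be the copy of $h$ on cube $m$, with its height unchanged. For $\lambda\in\{-1,1\}^k$, put $h_\lambda=\sum_m\lambda_mh_m$. For all sufficiently small constants $c_0\in(0,1/4]$,
\[
\tfrac12(1+\rho h_\lambda)\in\mathcal H(\alpha)\ \text{ if }0\le\rho\le c_0k^{-a},\qquad
\tfrac12(1+\delta h_\lambda)\in\mathcal H(\beta)\ \text{ if }0\le\delta\le c_0k^{-b}.
\]
Set $c_1=1/\{8(3+2^d/\nu)\}$, and fix such a $c_0$ with $18c_0^2\le c_1$.

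Let $U=2O-1$ and $V=2E-1$ be independent uniform signs. Given $(U,V)$, let the covariates be independent. We say that covariate $j$ has \emph{type} $(\rho,\delta)$ if its conditional density is
\[
1+(\rho U+\delta V)h_{\lambda_j}(c).
\]
Such a covariate is marginally uniform, with $\tau_j=(1+\rho h_{\lambda_j})/2$ and $\pi_j=(1+\delta h_{\lambda_j})/2$. With amplitudes as above, the law therefore belongs to $\mathcal M_p$. Substitution in \eqref{eqn:rem} gives
\begin{equation}\label{eqn:S}
4T_j=1+P_nU+P_nV+S_j,\qquad S_j=P_n\big\{(\delta U+\rho V)h_{\lambda_j}(C_j)-\rho\delta h_{\lambda_j}^2(C_j)\big\}.
\end{equation}
It is thus enough to bound $\max_j|\wh S_j-S_j|$ from below for arbitrary statistics $\wh S_j$.

We draw all the signs $\lambda_{jm}$ independently and uniformly, once, before sampling the data. A lower bound on an error probability under this mixture holds for at least one fixed choice of signs. If $\delta\le\rho$, each summand in $S_j$ is bounded by $3\rho$ and has mean $\nu\rho\delta$ given the signs. For $\rho>0$, Hoeffding's inequality gives
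\begin{equation}\label{eqn:Sconc}
P(|S_j-\nu\rho\delta|>x)\le2\exp\{-nx^2/(18\rho^2)\}.
\end{equation}

For the first two bounds we choose a background type $(\rho_0,0)$ and a signal type $(\rho,\delta)$. Under the mixture $\Q_0$, every covariate has the background type. Under $\Q_j$, covariate $j$ alone has the signal type. Let $\Delta=\nu\rho\delta$, and let $\KL_j$ be the Kullback--Leibler divergence of the law of the data under $\Q_j$ from that under $\Q_0$. Given all the $(U_i,V_i)$, the $p$ covariate columns are independent, and only column $j$ changes its law. Hence $\KL_j$ can be computed from $(U_i,V_i,C_{ji})_{i\le n}$ alone. The next lemma is a form of Fano's argument.

\begin{lemma}\label{lemma:fano}
Suppose that $\KL_j\le L/2$ for all $j\ge1$, and that
\begin{equation}\label{eqn:sep}
\Q_j\Big\{\max_{1\le j'\le p}|S_{j'}-\Delta I(j'=j)|>\Delta/4\Big\}\le1/16\qquad(j=0,\ldots,p).
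\end{equation}
Then, for any $\wh S$, there is a $j$ with $\Q_j(\max_{j'}|\wh S_{j'}-S_{j'}|\ge\Delta/4)\ge1/16$.
\end{lemma}

\begin{proof}
Suppose not. For $j\ge1$, let $\mathcal A_j$ be the event that $\{j':\wh S_{j'}>\Delta/2\}=\{j\}$, and let $\mathcal A_0$ be the event that this set is empty. These events are disjoint, and $\Q_j(\mathcal A_j)\ge7/8$ for every $j\ge0$. Some $j\ge1$ therefore has $\Q_0(\mathcal A_j)\le1/(8p)$. By the data processing inequality,
\[
\KL_j\ge\tfrac78\log(8p)-\log2>L/2,
\]
a contradiction.
\end{proof}

We call $x$ \emph{unavoidable} if, for every $\wh S$, one of the above laws gives $\max_j|\wh S_j-S_j|\ge cx$ with probability at least $c$. Here $c>0$ does not depend on $n$ or $p$.

\begin{lemma}\label{lemma:first}
There is a constant $L_0\ge1$ such that $L/n$ is unavoidable when $L_0\le L\le n$.
\end{lemma}

\begin{proof}
Take $k=1$, $\rho_0=0$ and $\rho=\delta=c_0\sqrt{L/n}$. By convexity, and since $\KL\le\chi^2$ for one observation,
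\[
\KL_j\le n\nu(\rho^2+\delta^2)\le L/8.
\]
Background covariates have $S_{j'}=0$. By \eqref{eqn:Sconc}, the probability in \eqref{eqn:sep} is at most $2\exp(-\nu^2c_0^2L/288)$. This is below $1/16$ for large $L_0$, and Lemma~\ref{lemma:fano} applies.
\end{proof}

\begin{lemma}\label{lemma:second}
There is a constant $K_1\ge1$ such that $\sqrt{k_1L}/n$ is unavoidable when $k_1\ge K_1k_2$.
\end{lemma}

\begin{proof}
Take $k\in[k_1,2^dk_1]$, $\rho_0=\rho=c_0k^{-a}$ and $\delta=c_0k^{-b}$. Then $\Delta\asymp k_1^{-\gamma}=\sqrt{k_1L}/n$. Also,
\[
n\delta^2=c_0^2\,(n^2k^{-2\gamma-1})\,(k^{2a+1}/n)\ge c_0^2\,2^{-d(2\gamma+1)}K_1^{2a+1}L.
\]
By \eqref{eqn:Sconc}, the probability in \eqref{eqn:sep} is at most $2p\exp(-\nu^2n\delta^2/288)$. For large $K_1$, this is at most $2pe^{-4L}<1/16$.

It remains to bound $\KL_j$. Under both mixtures, the labels of the cubes containing $C_{j1},\ldots,C_{jn}$ are independent, uniform, and independent of the signs. Given these labels, the data in different cubes are independent. Suppose that cube $m$ contains $N$ observations. Their density under $\Q_j$, relative to the uniform law, is
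\[
\ell_\delta=\frac12\sum_{\lambda=\pm1}\prod_{i=1}^N\{1+\lambda(\rho U_i+\delta V_i)h_m(C_{ji})\},
\]
and under $\Q_0$ it is $\ell_0$. The arithmetic--geometric mean inequality gives $\ell_0\ge(1-\rho^2)^{N/2}\ge e^{-N\rho^2}$.

Let $F(x)=\{(1+x)^N+(1-x)^N\}/2$. Integrating the products under the uniform law, we find
\[
\int\ell_\delta^2=F\{\nu(\rho^2+\delta^2)\},\qquad\int\ell_\delta\ell_0=\int\ell_0^2=F(\nu\rho^2).
\]
Since $F'(0)=0$ and $F''(x)\le N(N-1)e^{Nx}$ on $[0,1]$, we have $F'(x)\le N(N-1)xe^{Nx}$ there. Using $\delta\le\rho$ and $\nu\le1$, we obtain
\[
\int\ell_\delta\log\frac{\ell_\delta}{\ell_0}\le\int\frac{(\ell_\delta-\ell_0)^2}{\ell_0}\le2\rho^2\delta^2N(N-1)z^N,\qquad z=e^{3\rho^2}.
\]
Now $N$ is binomial with parameters $n$ and $1/k$. As $\rho\le1/4$, we have $z^2\le e^{3/8}$ and $z-1\le4\rho^2$. As $k\ge k_2$, we have $n\rho^2/k\le c_0^2\le1/16$. Therefore
\[
\expec\{N(N-1)z^N\}=\frac{n(n-1)}{k^2}\,z^2\Big(1+\frac{z-1}k\Big)^{n-2}\le e^{5/8}\,\frac{n^2}{k^2}\le\frac{2n^2}{k^2}.
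\]
Summing over the cubes gives $\KL_j\le4n^2\rho^2\delta^2/k\le4c_0^4L\le L/2$. Lemma~\ref{lemma:fano} completes the proof.
\end{proof}

\begin{lemma}\label{lemma:third}
The quantity $\sqrt{k_2\min(k_2,L)}/n$ is unavoidable.
\end{lemma}

\begin{proof}
Take $k\in[k_2,2^dk_2]$ and $\rho=c_0k^{-a}$, and give every covariate the type $(\rho,0)$. Then
\[
nS_j=\rho\sum_{m=1}^k\lambda_{jm}Z_{jm},\qquad Z_{jm}=\sum_{i=1}^nV_ih_m(C_{ji}).
\]
The likelihood factors over the pairs $(j,m)$. Given the data, the signs $\lambda_{jm}$ are therefore independent, with log odds
\[
G_{jm}=\sum_{i=1}^nU_i\log\frac{1+\rho h_m(C_{ji})}{1-\rho h_m(C_{ji})}.
\]

\emph{Step 1: many influential signs remain uncertain.}
Put $\sigma^2=\nu n/k\ge\nu2^{-d}$. Call $(j,m)$ \emph{good} if $Z_{jm}^2\ge\sigma^2/2$ and $|G_{jm}|\le1$. We have $\expec Z_{jm}^2=\sigma^2$ and $\expec Z_{jm}^4\le3\sigma^4+\sigma^2$. The Paley--Zygmund inequality gives
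\[
P(Z_{jm}^2\ge\sigma^2/2)\ge\frac1{4(3+\sigma^{-2})}\ge2c_1.
\]
Given the signs, the summands of $G_{jm}$ are independent and bounded by $3\rho|h_m(C_{ji})|$. Since $\expec(U\mid C_j)=\rho h_{\lambda_j}(C_j)$, each has mean at most $3\rho^2/k$ in absolute value, and second moment at most $9\rho^2/k$. As $n\rho^2/k\le c_0^2$, we get $P(|G_{jm}|>1)\le\expec G_{jm}^2\le18c_0^2\le c_1$. Each pair is thus good with probability at least $c_1$.

A variable in $[0,1]$ with mean at least $x$ is at least $x/2$ with probability at least $x/2$. Apply this first to the fraction of good cubes for one covariate, and then to the fraction of covariates that have many good cubes. We find that, with probability at least $c_1/4$, at least $c_1p/4$ covariates each have at least $c_1k/2$ good cubes. Fix data with this property, and let $j$ be one of these covariates.

\emph{Step 2: a lower bound on the posterior tail.}
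For a good pair, both values of $\lambda_{jm}$ have posterior probability at least $1/4$. Its posterior is therefore an equal mixture of a uniform sign and some other law. With probability at least $1/2$, at least half of the good cubes use the uniform component. In that case, select $s=\lceil c_1k/4\rceil$ of them, and condition on all the component choices and all the other signs. Then $nS_j$ is a constant plus $\rho Y$, where $Y$ is a sum of $s$ independent uniform signs with coefficients at least $\sigma/\sqrt2$ in absolute value.

Let $q=\min(s,\lceil L/4\rceil)$, and split $Y$ into $q$ blocks of at least $s/(2q)$ terms each. A block sum is symmetric, has variance $v\ge\sigma^2s/(4q)$, and has fourth moment at most $3v^2$. By Paley--Zygmund, it is at least $\sqrt{v/2}$ with probability at least $1/24$. Independence of the blocks gives
\[
P\big(Y\ge\sigma\sqrt{sq/8}\big)\ge24^{-q}\ge\frac1{24ep}.
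\]
Since $Y$ is symmetric, the same bound holds for $P(|Y-y|\ge\sigma\sqrt{sq/8})$, for every real $y$. The statistic $\wh S_j$ is fixed by the data, so
\[
P\big(|\wh S_j-S_j|\ge x_n\mid\text{data}\big)\ge\frac1{48ep},\qquad x_n=\frac{\rho\sigma}n\sqrt{\frac{sq}8}\asymp\frac{\sqrt{k_2\min(k_2,L)}}n.
\]

\emph{Step 3: the maximum.}
The $S_j$ are independent given the data. The conditional probability that some error is at least $x_n$ is therefore at least
\[
1-\Big(1-\frac1{48ep}\Big)^{c_1p/4}\ge1-\exp\Big(-\frac{c_1}{192e}\Big).
\]
Multiplying by the probability $c_1/4$ from Step 1 proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(c)]
If $L\ge L_0$, Lemmas~\ref{lemma:first} and~\ref{lemma:third} show that $(L+\sqrt{k_2L})/n$ is unavoidable, because $\sqrt{k_2L}\le L+\sqrt{k_2\min(k_2,L)}$. If $L<L_0$, Lemma~\ref{lemma:third} alone gives this conclusion. The remaining term $\sqrt{k_1L}/n$ is covered by Lemma~\ref{lemma:second} when $k_1\ge K_1k_2$, and is at most $\sqrt{K_1k_2L}/n$ otherwise. The result follows from \eqref{eqn:rate} and \eqref{eqn:S}.
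\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The three terms of $r_n(L)$ are $o(n^{-1/2})$ exactly when
\[
L=o(n^{1/2}),\qquad L=o(n^{1-1/(2\gamma)}),\qquad L=o(n^{2a/(2a+1)}),
\]
respectively. Since $L\ge1$, the second condition forces $\gamma>1/2$, and then $n^{-\gamma}=o(n^{-1/2})$. Part (a) now follows from Theorem~\ref{thm:two}(a) and (c). Next,
\[
\frac{r_n(L)}{\sqrt{L/n}}=\sqrt{\frac Ln}+\Big(\frac{n^{1-2\gamma}}L\Big)^{\frac1{4\gamma+2}}+n^{-\frac a{2a+1}},\qquad
\frac{n^{-\gamma}}{\sqrt{L/n}}=\Big(\frac{n^{1-2\gamma}}L\Big)^{1/2},
\]
and (b) follows in the same way. Finally, $|D_j|\le|O|+2$, so \eqref{eqn:HW} and a union bound give $\max_j|P_nD_j|=O_p(\sqrt{L/n})$. The maximum estimation error is thus $O_p(\sqrt{L/n})$ if and only if the maximum remainder is. The last display and Theorem~\ref{thm:two} then give (c).
\end{proof}

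\begin{proof}[Proof of Corollary~\ref{cor:scores}]
In the stated range, $n^{-\gamma}\le r_n(L)\le3\sqrt{L/n}$. Hence $(\wh\theta_j,P_nO,P_nE)$ is within $O_p(\sqrt{L/n})=o_p(1)$ of $(\theta_j,\mu_O,\mu_E)$, uniformly in $j$. Under the respective restrictions, the maps in \eqref{eqn:scores} have bounded first and second derivatives on a neighborhood of fixed radius. Taylor's theorem bounds the score remainders by $O_p(\max_j|R_j|+L/n)=O_p\{r_n(L)\}$.

In all the lower bound submodels, $\mu_O=\mu_E=1/2$. There $\phi_j=4\theta_j-1$ and $D_{\phi_j}=4D_j-U-V$. By \eqref{eqn:S}, $\phi_j+P_nD_{\phi_j}=S_j$, for which we have shown that $r_n(L)$ is unavoidable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ml}]
Condition on the training half. The spaces $\mathcal V'_{j,l}$ are then fixed and nested, with dimension at most $2^l$, so Theorem~\ref{thm:one} applies to the other half. For $l\ge2$, the approximation errors are at most $\|\tilde\tau_j-\tau_j\|_\infty$ and $\|\tilde\pi_j-\pi_j\|_\infty$. Levels $0$ and $1$ contribute at most a constant multiple of $1/n$ to $B_{j,J}$. Taking $J=2$ in \eqref{eqn:oracle} gives the first bound on each half.

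Since $\mathcal V'_{j,l}\supset\mathcal V_{j,l-1}$ for $l\ge1$, the bound \eqref{eqn:holder} still holds with a different constant. This gives the second bound on each half. The remainder of $\wh\theta_j^{cf}$ is the weighted average of the two remainders, which completes the proof.
\end{proof}

\end{document}
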